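# A Non-Linear Scheme for the K-user Linear Computation Broadcast Channel, with Optimality Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single-letter achievable rate for every instance of the K-user Linear Computation Broadcast Channel (K-LCBC). The server quantizes the data and sends linear multicast messages about the quantization error. The rate contains a corrected form of the linear program of Ma and Tuninetti, and it has three further properties.

1. For fixed $K$ and fixed data dimension, its gap to capacity vanishes as the field grows, uniformly over all demands and side information.
2. It equals capacity, for every $K$ and every field, if the users' signal spaces are tree-like or take at most three distinct values.
3. On explicit instances over large prime fields, with data dimension exponential in $K$, it is at most $4$ while every vector linear scheme needs at least $K/3$. A ratio of order $K$ is the largest possible.

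## I. Introduction

In the LCBC of Sun and Jafar [1], each user knows some linear functions of the data and asks the server for others. The capacity is the least broadcast load that satisfies everyone. It was found for two users in [1] and for three users by Yao and Jafar [2]. Linear schemes are optimal in both cases. For more users, [3] treats generic symmetric instances over large fields.

For arbitrary instances, Ma and Tuninetti [4, Theorem IV.1] extended the Linear Program (LP) of [2] to any $K$. They left the comparison with a converse open. This paper improves their rate and supplies converses.

Non-linear codes are known to help in related problems. In index coding they beat scalar linear codes over a fixed field by a factor $K^{1-\epsilon}$ [7], and vector linear codes by a polynomial factor [8]. With $K$ equal-size messages and $K$ single-demand users, however, the factor is $O(K/\log K)$ [9]. Non-linear codes built from integer intervals appear in storage repair [10] and in many-to-one linear computation [11], [12].

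*Contributions.* Theorem 1 gives the new rate. Theorem 2 shows that it is asymptotically optimal for all instances of fixed size as the field grows, and exactly optimal on two classes over every field. Theorem 3 determines, up to constants, its largest possible gain over linear schemes. We also show that the LP of [4], as worked out there for four users, can fall below capacity and needs more constraints.

*Paper Organization.* Section II gives the model and Section III the preliminaries. Section IV states the results, Section V gives examples, and Section VI concludes. The remaining proofs are in the appendices.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$. A matrix and its column span share a symbol, and $+$ and $\cap$ act on spans. The conditional rank is $\mathsf{rk}(\mathbf A|\mathbf B)=\dim(\mathbf A+\mathbf B)-\dim\mathbf B$. Entropies are in base $q$.

## II. System Model

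The server holds a uniform matrix $\mathbf F\in\mathbb F_q^{L\times d}$, whose rows are $L$ instances of the data. User $k\in[K]$ knows $\mathbf F\mathbf V'_k$ and wants $\mathbf F\mathbf V_k$, where $\mathbf V_k$ has $m_k$ columns. Its *signal space* is $\mathbf U_k=[\mathbf V'_k,\mathbf V_k]$. Without loss of generality this matrix has full column rank.

A scheme broadcasts $X=\phi(\mathbf F)\in\mathbb F_q^N$ so that all users decode with zero error. The capacity $C$ is the infimum of $N/L$ over all schemes. Restricting to $\mathbb F_q$-linear $\phi$, with $L$ still arbitrary, defines $C_{\rm lin}$. Linear coding over an extension field is included in $C_{\rm lin}$.

## III. Message Types and Decodable Sets

For nonempty $\mathcal S\subseteq[K]$, let $\mathbf U_{\mathcal S}=\bigcap_{k\in\mathcal S}\mathbf U_k$. A *type* is a collection $a=\{\mathcal S_1,\dots,\mathcal S_t\}$ of disjoint nonempty sets of users. It has a cost $c_a$, and it assigns a subspace $\mathbf T_{k,a}\subseteq\mathbf U_k$ to each user $k$ that it involves.

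- If $t=1$, then $c_a=1$ and $\mathbf T_{k,a}=\mathbf U_{\mathcal S_1}$.
- If $t\ge2$, then $c_a=t-1$ and $\mathbf T_{k,a}=\mathbf U_{\mathcal S_i}\cap\sum_{j\ne i}\mathbf U_{\mathcal S_j}$ for $k\in\mathcal S_i$.

Let $\mathcal A_k$ be the set of types that involve user $k$. The messages of [4] correspond to the types with $t=1$ and the types made of singletons.

A set $\mathcal D\subseteq\mathbb F_q^{L\times d}$ is *decodable* if, for all $\mathbf Z,\mathbf Z'\in\mathcal D$ and all $k$,
$$\mathbf Z\mathbf V'_k=\mathbf Z'\mathbf V'_k\ \Longrightarrow\ \mathbf Z\mathbf U_k=\mathbf Z'\mathbf U_k .$$
Let $\alpha_L$ be the largest size of such a set. The first lemma is the confusion-graph argument of [5].

**Lemma 1.** $C=d-\sup_L\frac1L\log_q\alpha_L$.

The second lemma restates the functional submodularity used in [2].

**Lemma 2.** For any scheme, define $g(\mathbf W)=I(X;\mathbf F\mathbf W)/L$ on subspaces of $\mathbb F_q^d$. Then $g$ is non-decreasing, $g(0)=0$, $g(\mathbb F_q^d)\le N/L$, and
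$$g(\mathbf W)+g(\mathbf W')\le g(\mathbf W+\mathbf W')+g(\mathbf W\cap\mathbf W'),\tag{1}$$
$$g(\mathbf U_k)-g(\mathbf Q)=\dim\mathbf U_k-\dim\mathbf Q\qquad\text{if }\mathbf V'_k\subseteq\mathbf Q\subseteq\mathbf U_k.\tag{2}$$

Both lemmas are proved in Appendix A.

The signal spaces are *tree-like* if every subfamily of $\mathcal L=\{\mathbf U_{\mathcal S}:\mathcal S\ne\emptyset\}$ has an ordering $\mathbf W_1,\dots,\mathbf W_r$ such that, for each $i\ge2$,
$$\mathbf W_i\cap(\mathbf W_1+\dots+\mathbf W_{i-1})\subseteq\mathbf W_{j(i)}\quad\text{for some }j(i)<i.\tag{3}$$
This is a subspace version of $\beta$-acyclicity [16].

For example, suppose every $\mathbf U_k$ has the form $\mathbf A_i\cap\mathbf B_j$ for two fixed increasing chains of subspaces. Then so does every member of $\mathcal L$. Ordering by decreasing $i$, and choosing the predecessor with the largest $j$, gives (3). This covers all instances in which each $\mathbf U_k$ is spanned by a window of consecutive coordinates, with arbitrary coded side information inside the window.

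## IV. Achievable Scheme for the K-LCBC

Let $\mathbf z\in\mathbb F_q^{1\times d}$ have distribution $P$. It plays the role of the quantization error. Define
$$R(P)=d-H(\mathbf z)+\min_{\lambda\ge0}\sum_a c_a\lambda_a ,\tag{4}$$
where, for every $k$ and every subspace $\mathbf Q$ with $\mathbf V'_k\subseteq\mathbf Q\subseteq\mathbf U_k$, we require
$$\sum_{a\in\mathcal A_k:\ \mathbf T_{k,a}\not\subseteq\mathbf Q}\lambda_a\ \ge\ H(\mathbf z\mathbf U_k\mid\mathbf z\mathbf Q).\tag{5}$$
Let $R^\star=\inf_PR(P)$, and let $R_{\rm LP}$ be the value at the uniform distribution. For uniform $P$, the right side of (5) is $\dim\mathbf U_k-\dim\mathbf Q$.

**Theorem 1 (achievability).** Every K-LCBC satisfies $C\le R^\star\le R_{\rm LP}$ and $C_{\rm lin}\le R_{\rm LP}$.

**Theorem 2 (optimality).**

(a) For all $K,d$ and $\epsilon>0$ there is $q_0(K,d,\epsilon)$ such that every instance with $K$ users and data dimension $d$, over any field with $q\ge q_0$, satisfies
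$$R^\star-\epsilon\le C\le R^\star.$$

(b) For every $K$ and $q$, if the signal spaces are tree-like or take at most three distinct values, then $C=C_{\rm lin}=R^\star=R_{\rm LP}$.

**Theorem 3 (gain over linear schemes).**

(a) Let $K,b\ge2$ be integers. For every sufficiently large prime $q$ there is an instance with $d=b^K$ and $m_1=\dots=m_K=1$ such that
$$R^\star\le 2b,\qquad C_{\rm lin}\ge K-\frac{2K}{b+1}.$$

(b) Every instance satisfies $C_{\rm lin}\le\lceil K/3\rceil\,C$. If all $m_k=1$ and $C\le c$ for an integer $c$, then also $C_{\rm lin}\le K-\lfloor K/(c+1)\rfloor$.

Taking $b=2$ shows that the worst-case ratio $C_{\rm lin}/C$ lies between $K/12$ and $\lceil K/3\rceil$. For larger $b$, linear coding saves only a fraction $O(1/b)$ of the uncoded load $K$, while $R^\star$ is bounded independently of $K$. Part (b) shows that this fraction has the right order when $K>2b$.

**Remark 1 (relation to [4]).** The LP of [4] has the objective $\sum_a c_a\lambda_a$, restricted to its types. It imposes $\sum_{a\in\mathcal A_k}\lambda_a=m_k$, together with
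$$\sum_{a\in\mathcal F}\lambda_a\le\mathsf{rk}\Big(\sum_{a\in\mathcal F}\mathbf T_{k,a}\,\Big|\,\mathbf V'_k\Big)\tag{6}$$
for certain families $\mathcal F\subseteq\mathcal A_k$. In the January 2025 version, these families are specified through an undefined symbol $\mathsf{LC}$. The four-user example there reads it as $\mathsf{LS}$, the set of immediately lower subspaces. Section V-A shows that the stated rate is not always achievable under that reading.

Imposing (6) for all $\mathcal F$ repairs the statement. Indeed, the choice $\mathcal F=\{a\in\mathcal A_k:\mathbf T_{k,a}\subseteq\mathbf Q\}$ then gives (5) for uniform $P$. Hence $R_{\rm LP}$ is at most the value of the repaired LP.

**Remark 2 (scope).** With $\lambda=0$, the rate (4) is the classical independent-set bound. Such bounds are used in [5], and in [6] for general demands with uncoded side information. Theorems 2(a) and 3(a) use this special case. Their new content is the uniform converse, the construction, and the lower bound on all linear schemes.

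Theorem 2(a) needs no genericity and covers prime fields, but our proof gives no effective bound on $q_0$. We do not claim that $R^\star=C$ for all instances over a fixed field.

## V. Examples

### A. A Four-User Instance

Let $d=4$, over any field, with data $(f_1,f_2,f_3,f_4)$ and standard basis $\mathbf e_1,\dots,\mathbf e_4$.

| User | Knows | Wants |
|---|---|---|
| 1 | $f_1-f_3,\ f_2-f_4$ | $f_3,\ f_4$ |
| 2 | nothing | $f_1$ |
| 3 | $f_2$ | $f_3$ |
| 4 | $f_4$ | $f_3$ |

Write $\lambda_{\mathcal S}$ for the weight of the type $\{\mathcal S\}$. The weights $\lambda_2=\lambda_{12}=\lambda_{13}=\lambda_{14}=\lambda_{134}=1/2$ satisfy (5) for uniform $P$. So $C\le5/2$.

For the converse, (2) shows that $g$ is at least $1$ on each of $\mathbf U_2,\mathbf U_3,\mathbf U_4$. Applying (1) twice gives $N/L\ge3-g(\mathbf e_3)$. Next, (2) for user 1 with $\mathbf Q=[\mathbf e_1,\mathbf e_3,\mathbf e_2-\mathbf e_4]$ gives $N/L\ge1+g(\mathbf Q)\ge2+g(\mathbf e_3)$. Adding the two bounds yields $C=5/2$.

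Now set $\lambda_{12}=\lambda_{134}=1$, and all other weights to zero, in the LP of [4] under the $\mathsf{LS}$ reading. The equalities hold, as does every inequality that contains at most one of these two weights. An inequality that contains both belongs to user 1. It comes from one of
$$\mathbf U_{12}+\mathbf U_{13},\quad \mathbf U_{12}+\mathbf U_{14},\quad \mathbf U_1\cap(\mathbf U_2+\mathbf U_3),\quad \mathbf U_1\cap(\mathbf U_2+\mathbf U_4),$$
or from a space containing one of these. Each has conditional rank $2$ given $\mathbf V'_1$. The point is therefore feasible, with value $2<C$. The omitted constraint that it violates is
$$\lambda_{12}+\lambda_{134}\le\mathsf{rk}(\mathbf U_{12}+\mathbf U_{134}\mid\mathbf V'_1)=1.$$

### B. The Instances of Theorem 3

*Construction.* Index the $d=b^K$ coordinates by $x\in[b]^K$. Put
$$\Omega_k=\{x:x_k=1\},\qquad n=|\Omega_k|=b^{K-1},\qquad u=\lfloor n/2\rfloor+1.$$
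Fix bijections $\omega_k:\Omega_k\to[n]$. Let $q\ge(3n)^{nu^2}$ be prime, and let $\theta=\lfloor q^{1/u}\rfloor-1$.

For $h\in\mathbb F_q[y]$ of degree less than $u$, let $\mathbf u_k(h)$ be the column with entry $h(\omega_k(x))$ at $x\in\Omega_k$ and $0$ elsewhere. The map $\mathbf u_k$ is injective because $u\le n<q$. Define
$$\mathbf V_k=\mathbf u_k(1),\qquad \mathbf V'_k=\big[\mathbf u_k\big((y-\theta)y^j\big):0\le j\le u-2\big].$$

*Non-linear scheme.* As in [10], [12], we use integer intervals. Let $\sigma=\lceil\theta^{u-1}/n^u\rceil$. We claim that the box $\{0,\dots,\sigma-1\}^d$ is decodable.

Let $\Delta$ be the integer difference of two points of the box that give user $k$ the same side information. For $0\le j<u$, the integers $y_j=\sum_{x\in\Omega_k}\Delta_x\,\omega_k(x)^j$ satisfy
$$|y_j|\le(\sigma-1)n^u<\theta^{u-1}.$$
For $j\le u-2$ we have $y_{j+1}\equiv\theta y_j\pmod q$ and $|y_{j+1}-\theta y_j|<(\theta+1)\theta^{u-1}\le q$. So these congruences are equalities of integers, and $y_{u-1}=\theta^{u-1}y_0$. The size bound forces $y_0=0$, which says that the two demands agree.

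Take $P$ uniform on the box and $\lambda=0$. Since $\theta\ge q^{1/u}/3$, we have $\sigma\ge q^{1-1/u}(3n)^{-u}$. Using $d=bn$,
$$R^\star\le d(1-\log_q\sigma)\le\frac du+du\log_q(3n)\le\frac{b(n+1)}u\le2b.\tag{7}$$

*Comparison with [4].* A nonzero vector of $\mathbf U_k$ has at least $n/2$ nonzero entries, whereas $|\Omega_j\cap\Omega_k|=n/b$ for $j\ne k$. For $b=3$, all pairwise intersections of signal spaces are therefore zero. The LP of [4] can then use only unicasts and messages of cost $t-1$ for $t\ge3$ users. Under either reading its value is at least $2K/3$, against $R^\star\le6$.

## VI. Conclusion

Adding a quantization stage to subspace multicasting gives a rate that can be smaller than every linear rate by a factor of order $K$. For fixed $K$ and $d$, it approaches capacity on all instances as $q\to\infty$. Two questions remain: the exact constant in the worst-case ratio $C_{\rm lin}/C$, and whether that ratio is of order $K$ over a fixed field.

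## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Every fiber of a valid encoder is decodable, and some fiber has at least $q^{dL-N}$ elements. This gives the lower bound on $C$.

Conversely, let $\mathcal D$ be decodable and nonempty. Take $\lceil(1+dL\ln q)\,q^{dL}/|\mathcal D|\rceil$ independent uniform translates of $\mathcal D$. The expected number of uncovered points is less than $1$, so some choice covers $\mathbb F_q^{L\times d}$. Translates are decodable, so the server may send the index of a translate containing $\mathbf F$. The rate is $d-\frac1L\log_q|\mathcal D|+O(\frac{\log L}L)$. Cartesian products of decodable sets are decodable, and passing to powers of $\mathcal D$ removes the last term. ∎

*Lemma 2.* The first three properties are immediate. Let $h(\mathbf W)=H(\mathbf F\mathbf W|X)$, so that $g(\mathbf W)=\dim\mathbf W-h(\mathbf W)/L$. For $\mathbf D=\mathbf W\cap\mathbf W'$,
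$$h(\mathbf W)+h(\mathbf W')=2h(\mathbf D)+H(\mathbf F\mathbf W|\mathbf F\mathbf D,X)+H(\mathbf F\mathbf W'|\mathbf F\mathbf D,X)\ge h(\mathbf D)+h(\mathbf W+\mathbf W').$$
With the dimension formula, this gives (1). If $\mathbf V'_k\subseteq\mathbf Q\subseteq\mathbf U_k$, then $(X,\mathbf F\mathbf Q)$ determines $\mathbf F\mathbf U_k$. Hence $h(\mathbf Q)=h(\mathbf U_k)$, which is (2). ∎

## Appendix B: Proof of Theorem 1

We use random linear hashing, as in [14], restricted to the subspaces of Section III. Fix $P$, a feasible $\lambda$, and $\eta>0$.

*Construction of Multicast Messages.* A message of type $a=\{\mathcal S_1,\dots,\mathcal S_t\}$ is a random linear function of $\mathbf Z\in\mathbb F_q^{L\times d}$. It uses $d\times L$ matrices $\mathbf M_i$ whose columns lie in $\mathbf U_{\mathcal S_i}$.

- If $t=1$, draw $\mathbf M_1$ uniformly and output $\operatorname{tr}(\mathbf Z\mathbf M_1)$.
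- If $t\ge2$, draw $(\mathbf M_1,\dots,\mathbf M_t)$ uniformly subject to $\sum_i\mathbf M_i=0$. Output $\operatorname{tr}(\mathbf Z\mathbf M_i)$ for $i<t$. These symbols also determine $\operatorname{tr}(\mathbf Z\mathbf M_t)$.

In both cases the message has $c_a$ symbols. For $k\in\mathcal S_i$, the matrix $\mathbf M_i$ is uniform among matrices with columns in $\mathbf T_{k,a}$. We call $\operatorname{tr}(\mathbf Z\mathbf M_i)$ user $k$'s symbol. It depends on $\mathbf Z$ only through $\mathbf Z\mathbf U_k$.

Let $G$ be the linear map formed by $\lceil L(\lambda_a+2\eta)\rceil$ independent messages of each type $a$.

*Decoding Correctness.* Give $\mathbf Z$ i.i.d. rows with law $P$. Call a realization *typical* if:

- its probability is positive and at most $q^{-L(H(\mathbf z)-\eta)}$; and
- for each pair $(k,\mathbf Q)$ in (5), the conditional probability of its value $\mathbf Z\mathbf U_k$ given its value $\mathbf Z\mathbf Q$ is at least $q^{-L(H(\mathbf z\mathbf U_k|\mathbf z\mathbf Q)+\eta)}$.

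By the law of large numbers, $\mathbf Z$ is typical with probability tending to $1$.

Call a typical $\mathbf Z$ *bad* if, for some $k$ and some typical $\mathbf Z'$,
$$G(\mathbf Z')=G(\mathbf Z),\qquad\mathbf Z'\mathbf V'_k=\mathbf Z\mathbf V'_k,\qquad\mathbf Z'\mathbf U_k\ne\mathbf Z\mathbf U_k.$$
Fix $\mathbf Z$ and $k$. Group the candidate values $\mathbf Z'\mathbf U_k$ by the subspace $\mathbf Q=\{\mathbf v\in\mathbf U_k:(\mathbf Z-\mathbf Z')\mathbf v=0\}$, which satisfies $\mathbf V'_k\subseteq\mathbf Q\subsetneq\mathbf U_k$. All candidates in a group share the value $\mathbf Z\mathbf Q$. By typicality, a group has at most $q^{L(H(\mathbf z\mathbf U_k|\mathbf z\mathbf Q)+\eta)}$ members.

For a fixed candidate, each message with $\mathbf T_{k,a}\not\subseteq\mathbf Q$ gives user $k$ equal symbols with probability $1/q$, independently. The unicast type $\{\{k\}\}$ is always one of these types. So by (5), all of user $k$'s symbols agree with probability at most $q^{-L(H(\mathbf z\mathbf U_k|\mathbf z\mathbf Q)+2\eta)}$. A union bound over candidates and over the finitely many pairs $(k,\mathbf Q)$ shows that $\mathbf Z$ is bad with probability $O(q^{-\eta L})$.

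*All together.* For large $L$ there is thus a $G$ for which the typical matrices that are not bad have total probability at least $1/2$. There are at least $\frac12q^{L(H(\mathbf z)-\eta)}$ of them. Those in any one fiber of $G$ form a decodable set. Applying Lemma 1 to the largest such set gives
$$C\le d-H(\mathbf z)+\eta+\sum_ac_a(\lambda_a+2\eta)+o(1).$$
Letting $L\to\infty$ and then $\eta\to0$ proves $C\le R(P)$.

If $P$ is uniform, every matrix is typical and badness is invariant under translation. Then no matrix is bad, and $G$ itself is a valid linear encoder. Hence $C_{\rm lin}\le R_{\rm LP}$. ∎

## Appendix C: Proof of Theorem 2(a)

We show that one symbol of a large field behaves, up to a small loss, like many symbols of a bounded alphabet. Stage 1 adapts the monomial alignment idea of [13], [3], [12]. A pigeonhole step replaces the assumption of generic coefficients. Fix $\eta\in(0,1)$.

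*Stage 1: a bounded alphabet.* Let $\mathcal B_0=\{0,1\}$ and
$$\mathcal B_{r+1}=(\mathcal B_r-\mathcal B_r)\cup\{\mathbf x\mathbf v:\ \mathbf x\in\mathcal B_r^{1\times d},\ \mathbf v\text{ a column of some matrix }\mathbf U_k\}.$$
These subsets of $\mathbb F_q$ increase with $r$. Each element of $\mathcal B_r$ is the value of an integer polynomial in the at most $Kd^2$ entries of the matrices $\mathbf U_k$. This polynomial has degree at most $r$, and the absolute values of its coefficients sum to at most $(2d)^r$. Hence
$$|\mathcal B_r|\le M_r:=\big(2(2d)^r+1\big)^{(r+1)^{Kd^2}}.$$

Since $\log_2M_r$ grows polynomially in $r$, there is $r_0(K,d,\eta)$ with $(1+\eta)^{r_0}>\log_2M_{2r_0}$. As $\log_2|\mathcal B_0|=1$, some even $r<2r_0$ must satisfy $|\mathcal B_{r+2}|\le|\mathcal B_r|^{1+\eta}$. Write $\mathcal B,\mathcal B',\mathcal B''$ for $\mathcal B_r,\mathcal B_{r+1},\mathcal B_{r+2}$. All three have size at most $M:=M_{2r_0}$, which depends only on $(K,d,\eta)$.

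*Stage 2: digits.* Put $J=\lfloor1/\log_q|\mathcal B''|\rfloor$ and $\tau=J\log_q|\mathcal B|$. Then
$$J\ge\lfloor\log_Mq\rfloor,\qquad1-\eta-\log_qM\le\tau\le1.\tag{8}$$
Choose $\boldsymbol\xi=(\xi_1,\dots,\xi_J)\in\mathbb F_q^{1\times J}$ one entry at a time. At step $j$, avoid all values $-\delta_j^{-1}\sum_{i<j}\xi_i\delta_i$ with $\delta_1,\dots,\delta_j\in\mathcal B''$ and $\delta_j\ne0$. This is possible because there are fewer than $|\mathcal B''|^j\le q$ such values. Since $\mathcal B'-\mathcal B'\subseteq\mathcal B''$, the map $\mathbf y\mapsto\boldsymbol\xi\mathbf y$ is injective on $(\mathcal B')^J$.

Therefore $\mathbf Y\mapsto\boldsymbol\xi\mathbf Y$ is injective on $\mathcal B^{J\times d}$. Moreover, for each column $\mathbf v$ of each $\mathbf U_k$ we have $\mathbf Y\mathbf v\in(\mathcal B')^J$, and so
$$\boldsymbol\xi\mathbf Y\mathbf v=\boldsymbol\xi\mathbf Y'\mathbf v\iff\mathbf Y\mathbf v=\mathbf Y'\mathbf v.$$
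Apply this map to each of $L$ blocks of $J$ rows. We obtain a bijection from $\mathcal B^{JL\times d}$ onto a set $\mathcal E_L\subseteq\mathbb F_q^{L\times d}$ of size $q^{\tau dL}$. A subset is decodable if and only if its image is.

*Stage 3: uniform convergence.* Write the largest size of a decodable subset of $\mathcal B^{\ell\times d}$ as $|\mathcal B|^{\ell\beta_\ell}$. These sizes are supermultiplicative, so $\beta_\ell\to\beta:=\sup_\ell\beta_\ell$ by Fekete's lemma.

The whole sequence $(\beta_\ell)$ is determined by $|\mathcal B|$ and by $2K$ equivalence relations on $\mathcal B^{1\times d}$: equality after multiplication by $\mathbf V'_k$, and equality after multiplication by $\mathbf U_k$. Because $|\mathcal B|\le M$, only finitely many sequences occur over all fields and all instances with these $K$ and $d$. So there is $J_0(K,d,\eta)$ such that every one of them satisfies $\beta_\ell\ge\beta-\eta$ for $\ell\ge J_0$.

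*All together.* By averaging, any decodable $\mathcal D\subseteq\mathbb F_q^{L\times d}$ has a translate that meets $\mathcal E_L$ in at least $|\mathcal D|\,q^{-(1-\tau)dL}$ points. This intersection is decodable, so it has at most $q^{\tau\beta L}$ points by Stages 2 and 3. Lemma 1 gives
$$C\ge d-\tau\beta-(1-\tau)d.$$
On the other hand, $\mathcal E_1$ contains a decodable set of size $q^{\tau\beta_J}$. With $P$ uniform on that set, $\lambda=0$ is feasible. Hence $R^\star\le d-\tau\beta_J$.

For $q\ge M^{J_0}$, these two bounds and (8) give
$$R^\star-C\le\eta+d(\eta+\log_qM).$$
Choose $\eta=\epsilon/(2d+2)$, assuming $\epsilon<1$, and then take $q_0$ large enough. ∎

## Appendix D: Proof of Theorem 2(b)

Fix any scheme, with $g$ as in Lemma 2. We construct $\lambda\ge0$ of cost at most $g(\mathbb F_q^d)$ such that, for all $k$ and all $\mathbf Q\subseteq\mathbf U_k$,
$$\sum_{a\in\mathcal A_k}\lambda_a=g(\mathbf U_k),\qquad\sum_{a\in\mathcal A_k:\ \mathbf T_{k,a}\subseteq\mathbf Q}\lambda_a\le g(\mathbf Q).\tag{9}$$
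Subtracting and using (2) gives (5) for uniform $P$. Thus $R_{\rm LP}\le N/L$ for every scheme, and Theorem 1 completes the proof.

*Tree-like spaces.* Define numbers $\mu(\mathbf W)$, for $\mathbf W\in\mathcal L$, recursively by
$$g(\mathbf W)=\sum_{\mathbf W'\in\mathcal L,\ \mathbf W'\subseteq\mathbf W}\mu(\mathbf W').$$
Take a subfamily ordered as in (3), and put
$$\mathbf D_i=\mathbf W_i\cap\sum_{j<i}\mathbf W_j=\mathbf W_i\cap\mathbf W_{j(i)}\in\mathcal L.$$
A member of $\mathcal L$ lies in both $\mathbf W_i$ and some earlier $\mathbf W_j$ exactly when it lies in $\mathbf D_i$. Using (1) repeatedly,
$$\sum_{\mathbf W\in\mathcal L:\ \mathbf W\subseteq\mathbf W_i\text{ for some }i}\mu(\mathbf W)=\sum_ig(\mathbf W_i)-\sum_{i\ge2}g(\mathbf D_i)\le g\Big(\sum_i\mathbf W_i\Big).\tag{10}$$
Applied to the members strictly inside a given $\mathbf W$, this shows $\mu(\mathbf W)\ge0$.

Give weight $\mu(\mathbf W)$ to the type $\{\mathcal S\}$ with $\mathcal S=\{k:\mathbf W\subseteq\mathbf U_k\}$, and note that $\mathbf U_{\mathcal S}=\mathbf W$. The equality in (9) holds by the definition of $\mu$. The inequality follows from (10) applied to the members inside $\mathbf Q$. The cost bound follows from (10) applied to all of $\mathcal L$.

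*Three distinct spaces.* One or two distinct spaces are tree-like. So let the distinct spaces be $\mathbf W_1,\mathbf W_2,\mathbf W_3$, held by the user groups $\mathcal S_1,\mathcal S_2,\mathcal S_3$. Multiple subscripts denote intersections, and $\{i,j,l\}=\{1,2,3\}$. Let $\mathbf T_i=\mathbf W_i\cap(\mathbf W_j+\mathbf W_l)$, and define
$$\mu_{123}=g(\mathbf W_{123}),\qquad\mu_{ij}=g(\mathbf W_{ij})-\mu_{123},\qquad s_i=\mu_{123}+\mu_{ij}+\mu_{il},$$
$$\mu_0=\min_i\big(g(\mathbf T_i)-s_i\big),\qquad\mu_i=g(\mathbf W_i)-s_i-\mu_0.$$
By (1), $s_i\le g(\mathbf W_{ij}+\mathbf W_{il})\le g(\mathbf T_i)$. With monotonicity, this makes all the weights non-negative. Assign $\mu_{123},\mu_{ij},\mu_i,\mu_0$ to the types $\{[K]\}$, $\{\mathcal S_i\cup\mathcal S_j\}$, $\{\mathcal S_i\}$, $\{\mathcal S_1,\mathcal S_2,\mathcal S_3\}$, respectively.

A user in $\mathcal S_i$ sees the subspaces $\mathbf W_{123}\subseteq\mathbf W_{ij},\mathbf W_{il}\subseteq\mathbf T_i\subseteq\mathbf W_i$. Those inside $\mathbf Q$ form a downward closed family. Its total weight is one of
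$$0,\quad g(\mathbf W_{123}),\quad g(\mathbf W_{ij}),\quad g(\mathbf W_{il}),\quad s_i,\quad s_i+\mu_0,\quad g(\mathbf W_i).$$
In each case the weight is at most $g$ of the span of the family, which proves (9).

Finally, let $i$ attain the minimum defining $\mu_0$. The cost equals
$$\big[g(\mathbf W_j)+g(\mathbf W_l)-g(\mathbf W_{jl})\big]+g(\mathbf W_i)-g(\mathbf T_i).$$
Two applications of (1) bound it by $g(\mathbb F_q^d)$. ∎

## Appendix E: Proof of Theorem 3

The bound on $R^\star$ in part (a) is (7). To bound $C_{\rm lin}$, fix any linear scheme for the instance of Section V-B.

*Stage 1: polynomial matrices.* Each of the $L$ functionals demanded by user $k$ vanishes on the kernel of $\mathbf F\mapsto(\phi(\mathbf F),\mathbf F\mathbf V'_k)$. So it is a combination of broadcast symbols and side-information symbols. The side information consists of multiples of $y-\theta$. Consequently, for each $\ell\in[L]$, the span of the $N$ broadcast functionals contains
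$$\mathbf F\mapsto\sum_{\ell'=1}^L(\text{row }\ell'\text{ of }\mathbf F)\,\mathbf u_k(h_{\ell'\ell}),$$
where the $L\times L$ matrix $\mathbf H_k(y)=(h_{\ell'\ell}(y))$ has degree at most $u-1$ and $\mathbf H_k(\theta)=\mathbf I$.

Write these $L$ functionals as the columns of a $dL\times L$ matrix $\mathbf S_k$. Its $L\times L$ block at coordinate $x$ is $\mathbf H_k(\omega_k(x))$ if $x\in\Omega_k$, and zero otherwise. Then
$$N\ge\mathsf{rk}[\mathbf S_1,\dots,\mathbf S_K].\tag{11}$$

*Stage 2: a random block halves the kernel.* Let $\mathbf N_x=\ker\mathbf H_k(\omega_k(x))$. We count roots of a determinant with multiplicity, as in [15].

Let $\mathbf B$ be an $L\times\kappa$ matrix of full column rank, with left inverse $\mathbf B'$. The polynomial $\det(\mathbf B'\mathbf H_k(y)\mathbf B)$ equals $1$ at $\theta$ and has degree at most $\kappa(u-1)\le\kappa n/2$. At $\omega_k(x)$ it vanishes to order at least $\dim(\mathbf B\cap\mathbf N_x)$, because a constant change of basis makes that many columns vanish there.

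Thus $\mathbb E\dim(\mathbf B\cap\mathbf N_x)\le\kappa/2$ for $x$ uniform on $\Omega_k$. By induction, for independent uniform $x^1,\dots,x^r\in\Omega_k$,
$$\mathbb E\dim(\mathbf N_{x^1}\cap\dots\cap\mathbf N_{x^r})\le2^{-r}L.\tag{12}$$

*Stage 3: a random order of the users.* For $\mathcal T\subseteq[K]\setminus\{k\}$, let
$$\nu_k(\mathcal T)=\dim\bigcap\{\mathbf N_x:\ x\in\Omega_k,\ x_j\ne1\text{ for all }j\in\mathcal T\}.$$
This quantity is non-decreasing in $\mathcal T$. Every $\mathbf S_j$ with $j\in\mathcal T$ is zero on the blocks that appear in the intersection. Projecting onto those blocks gives
$$\mathsf{rk}\big(\mathbf S_k\mid[\mathbf S_j:j\in\mathcal T]\big)\ge L-\nu_k(\mathcal T).\tag{13}$$

Order the users by independent uniform labels $t_1,\dots,t_K\in(0,1]$, and let $\mathcal T_k$ be the set of predecessors of $k$. Put $\gamma=1-1/b$. Condition on a value $t_k\in(\gamma^{r+1},\gamma^r]$. Then $\mathcal T_k$ contains each other user independently, with probability at most $\gamma^r$.

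For $x^1,\dots,x^r$ as in (12), consider the set
$$\mathcal T'=\{j\ne k:\ x^i_j\ne1\text{ for all }i\le r\}.$$
It contains each other user independently, with probability exactly $\gamma^r$. All of $x^1,\dots,x^r$ appear in the intersection defining $\nu_k(\mathcal T')$. Monotonicity and (12) therefore give
$$\mathbb E[\nu_k(\mathcal T_k)\mid t_k]\le\mathbb E\,\nu_k(\mathcal T')\le2^{-r}L.$$
Averaging over $t_k$,
$$\mathbb E\,\nu_k(\mathcal T_k)\le L\sum_{r\ge0}(\gamma^r-\gamma^{r+1})2^{-r}=\frac{2L}{b+1}.$$
Expand (11) by the chain rule in this order, apply (13), and take expectations. This gives $N/L\ge K-2K/(b+1)$ and proves part (a).

*Part (b).* Split the users into $\lceil K/3\rceil$ groups of size at most three. Each group alone has capacity at most $C$, and linear schemes approach that capacity by [2] or by Theorem 2(b). Serving the groups separately gives the first bound.

Now suppose all $m_k=1$ and $C\le c$, and take any group of $c+1$ users. We claim that it has a nonempty subset $\mathcal S$ with
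$$\mathbf U_k\cap\sum_{j\in\mathcal S\setminus\{k\}}\mathbf U_j\not\subseteq\mathbf V'_k\qquad\text{for all }k\in\mathcal S.\tag{14}$$
Otherwise, every nonempty subset $\mathcal S$ has a user $k$ for which the inclusion holds. For any scheme, Lemma 2 then gives
$$g\Big(\sum_{j\in\mathcal S}\mathbf U_j\Big)-g\Big(\sum_{j\in\mathcal S\setminus\{k\}}\mathbf U_j\Big)\ge g(\mathbf U_k)-g(\mathbf V'_k)=1.$$
Removing users one at a time yields $C\ge c+1$, a contradiction.

Choose such a set $\mathcal S$ in each of $\lfloor K/(c+1)\rfloor$ disjoint groups; necessarily $|\mathcal S|\ge2$. Give weight $1$ to each type $\{\{k\}:k\in\mathcal S\}$, which costs $|\mathcal S|-1$. Give weight $1$ to the unicast type of every remaining user. Since $m_k=1$, the only non-trivial constraint in (5) has $\mathbf Q=\mathbf V'_k$, and it holds by (14). Hence
$$C_{\rm lin}\le R_{\rm LP}\le K-\lfloor K/(c+1)\rfloor.\qquad∎$$
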